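# CAVITIES IN THE STAGNATION SET OF GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed eigenvector matrix $V$, the spectra that allow complete stagnation of GMRES for some complex right-hand side are described by a compact set $S_V$, introduced by Zavorin, O'Leary and Elman. Their experiments indicated that $S_V$ is convex when $V$ has unit columns and all but one of its singular values coincide. We prove this, and then show how little of it survives for other matrices. We construct complex matrices of order 4, and real matrices of order 6 with just two distinct singular values, for which $S_V$ is not star-shaped. These examples can be arbitrarily close to unitary. Our main result is that, for suitable complex $V$ of large order, $S_V$ encloses cavities. Their number is unbounded, and every finite simplicial complex is a retract of a union of such cavities. The same conclusions follow for joint numerical ranges of commuting matrices.

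**Key words.** GMRES, complete stagnation, joint numerical range, convexity, star-shaped sets.

**Running Title:** Cavities in the Stagnation Set

## 1. Introduction

GMRES [7] stagnates completely on a system $Ax=b$ of order $n$ if its first $n-1$ iterations leave the residual unchanged. Zavorin, O'Leary and Elman [9] showed that $A=V\Lambda V^{-1}$ admits such a right-hand side exactly when a point $G(\lambda)$, computed from the eigenvalues, belongs to a set $S_V$, computed from the eigenvectors.

In this paper, we ask what shapes $S_V$ can have. If it is convex, a separating hyperplane certifies every case in which complete stagnation is impossible. Experiments in [9] pointed to convexity for real $V$ of order 3 and for *extreme* $V$, which have $n-1$ equal singular values. They also produced a nonconvex example of order 4.

The set $S_V$ is the joint numerical range of a commuting family, and the closest other results are stated in that language. Faber, Joubert, Knill and Manteuffel [1] related nonconvexity of the joint range of the powers of $A$ to the gap between GMRES and polynomial preconditioning. Müller [6] gave a commuting family with nonconvex joint range. Lau, Li and Poon [4] proved that the joint range of commuting matrices of order at most 3 is always convex, and that convexity can fail for a commuting pair of order 4. Their theorem settles the case of order 3 in [9]. Meurant [5] studied real stagnating vectors for $n\le4$.

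These results leave room for a weaker positive statement. The set $S_V$ might always be star-shaped, or contractible, or at least have connected complement. We show that all three statements are false. We know of no earlier counterexample to any of them for commuting matrices.

Section 2 recalls the stagnation set. In Section 3 we prove convexity for extreme matrices. In Section 4 we show that star-shapedness can fail in order 4, the first order allowed by [4], and also for real matrices with two distinct singular values. Section 5 contains the main result, the construction of cavities of prescribed shape.

## 2. The Stagnation Set

We use the following conventions.

1. The matrix $A=V\Lambda V^{-1}$ has order $n\ge2$. A *spectrum* is a vector $\lambda\in\mathbb C^n$ with distinct nonzero entries, and $\Lambda=\operatorname{diag}(\lambda)$.
2. GMRES starts from zero and uses exact arithmetic. Right-hand sides may be complex.
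3. We write $W=V^HV$. The vector of ones is $e$, the entrywise product is $\circ$, and $\|\cdot\|$ is the Euclidean norm.

Define

$$S_V=\{\bar y\circ Wy:\ y^HWy=1\},\qquad G(\lambda)_j=\prod_{k\ne j}\frac{\bar\lambda_k}{\bar\lambda_k-\bar\lambda_j}.$$

Both lie in the hyperplane $S_n=\{u\in\mathbb C^n:e^Tu=1\}$, which has real dimension $2n-2$. By [9, Corollary 2.3],

$$\text{GMRES stagnates completely for some } b\ne0\iff G(\lambda)\in S_V. \tag{2.1}$$

Scaling the columns of $V$ does not change $S_V$, and every Hermitian positive definite $W$ arises from some $V$. If $P_j=Ve_je_j^TV^{-1}$ and $b=Vy$, then $b^HP_j^Hb=\bar y_j(Wy)_j$. Thus $S_V$ is the joint numerical range of the commuting matrices $P_1^H,\dots,P_n^H$.

A *cavity* of $S_V$ is a bounded connected component of $S_n\setminus S_V$. Cavities are open, so the next lemma shows that each contains points that come from spectra.

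**LEMMA 2.1.** *The range of $G$ is dense in $S_n$.*

*Proof.* The map $g=\bar G$ is rational, and Lagrange interpolation gives $\sum_jg_j\lambda_j^k=0$ for $1\le k<n$. A vector $\dot\lambda$ in the kernel of its derivative therefore satisfies $\sum_jg_j\lambda_j^{k-1}\dot\lambda_j=0$ for $1\le k<n$. No $g_j$ vanishes, so these $n-1$ equations are independent. The derivative has rank $n-1$, and hence the range of $g$ contains a nonempty Zariski open subset of $S_n$. □

## 3. Convexity for Extreme Matrices

As in [9], we call $V$ extreme if it has unit columns and its singular values can be listed so that $\sigma_1=\dots=\sigma_{n-1}\ne\sigma_n$. In this case membership in $S_V$ reduces to a problem in one real variable. A similar reduction is used for phase locking of uniformly coupled oscillators [8].

**THEOREM 3.1.** *Let $V$ be extreme with condition number $\kappa$, and put*

$$\mu=\frac n2\,\frac{\kappa^2+1}{\kappa^2-1},\qquad \Delta_j=\tau\Big(\frac\tau4+\operatorname{Re}u_j\Big)-(\operatorname{Im}u_j)^2 .$$

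*A point $u\in S_n$ lies in $S_V$ if and only if some $\tau\ge0$ satisfies*

$$\frac\tau4+\operatorname{Re}u_j\ge0,\quad \Delta_j\ge0\quad(j=1,\dots,n),\qquad \sum_{j=1}^n\sqrt{\Delta_j}\ge\mu\tau. \tag{3.1}$$

*Consequently $S_V$ is convex.*

*Proof.* The matrix $W$ is a multiple of $I$ plus a Hermitian matrix of rank one with constant diagonal. After scaling the columns of $V$ by numbers of equal modulus, we may assume that $W=I+\beta ee^T$ with $1+n\beta=\kappa^{\pm2}$. Then $\mu=|n/2+1/\beta|$.

Let $u=\bar y\circ Wy$. Choose the phase of $y$ so that $\sigma=\beta e^Ty\ge0$, and set $\tau=\sigma^2$. From $u_j=\bar y_j(y_j+\sigma)$ we get

$$\frac\tau4+\operatorname{Re}u_j=\Big|y_j+\frac\sigma2\Big|^2,\qquad \Delta_j=\tau\Big(\operatorname{Re}y_j+\frac\sigma2\Big)^2 .$$

The triangle inequality now gives (3.1).

Conversely, suppose (3.1) holds. If $\tau=0$, then $u$ is real, nonnegative and nonzero, so (3.1) also holds for small positive $\tau$. We may therefore take $\tau>0$. Increasing $\tau$ preserves the first two conditions, while $\tau^{-1}\sum_j\sqrt{\Delta_j}\to n/2<\mu$. So we can arrange equality in the last condition. Put $\sigma=\sqrt\tau$ and

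$$y_j=-\frac\sigma2\pm\frac{\sqrt{\Delta_j}}\sigma-i\,\frac{\operatorname{Im}u_j}\sigma ,$$

using the sign of $n/2+1/\beta$ for every $j$. Since $\sum_j\operatorname{Im}u_j=0$, we have $\beta e^Ty=\sigma$. Substitution gives $\bar y\circ Wy=u$, and $y^HWy=e^Tu=1$.

Finally, $\{(a,b,c):a,b\ge0,\ ab\ge c^2\}$ is a convex cone on which $\sqrt{ab-c^2}$ is concave. The pairs $(u,\tau)$ satisfying (3.1) therefore form a convex set, and $S_V$ is its projection. □

## 4. Stagnation Sets That Are Not Star-Shaped

A set is *star-shaped* if it has a *center*, a point that can be joined to every other point by a segment within the set. Let $H_4$ be the Hermitian matrix of order 4 whose only nonzero entries are

$$(H_4)_{j,j+1}=e^{i\pi/8},\qquad (H_4)_{j+1,j}=e^{-i\pi/8},$$

with indices taken modulo 4. Let

$$H_6=\begin{pmatrix}0&E&E^T\\E^T&0&E\\E&E^T&0\end{pmatrix},\qquad E=gh^T,\quad g=\frac15\begin{pmatrix}3\\4\end{pmatrix},\quad h=\frac15\begin{pmatrix}4\\-3\end{pmatrix}.$$

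Since $E^2=0$ and $EE^T+E^TE=I$, we have $H_6^2=I$.

**THEOREM 4.1.** *Let $H$ be $H_4$ or $H_6$, and let $V=(I+\epsilon H)^{1/2}$. For all sufficiently small $\epsilon>0$, the set $S_V$ is not star-shaped.*

For $H_6$, the matrix $V$ is real and has unit columns. Its singular values are $\sqrt{1\pm\epsilon}$, each of multiplicity three. The multiplicity assumption in Theorem 3.1 therefore cannot be dropped.

The proof passes to the limit $\epsilon\to0$. For Hermitian $H$ with zero diagonal, define

$$\Psi(y)=\big(\bar y\circ y,\ \operatorname{Im}(\bar y\circ Hy)\big),\qquad \Sigma_H=\{\Psi(y):\|y\|=1\}.$$

**LEMMA 4.2.** *Suppose $(p,s)$ is a center of $\Sigma_H$. Let $l,m,r$ be distinct indices with $H_{lr}=0$ and $H_{lm}H_{rm}\ne0$. Let $y^*$ vanish outside $J=\{l,m,r\}$, with*

$$y^*_m=1,\qquad y^*_j=-i\rho_jH_{jm},\quad \rho_j>0\quad(j=l,r).$$

*Then there is a vector $\delta$, vanishing on $J$, such that*

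$$|\delta_k|^2=p_k,\qquad \operatorname{Im}\big(\bar\delta_k(Hy^*)_k\big)=0\qquad(k\notin J), \tag{4.1}$$

$$\operatorname{Re}\big(H_{mj}(H\delta)_j\big)\ge0\qquad(j=l,r). \tag{4.2}$$

*Proof.* Since $(p,s)$ is a center and $\Psi$ is homogeneous, for each $t>0$ there is a vector $y$ with

$$\Psi(y)=\Psi(y^*)+t^2(p,s),\qquad y_m>0 .$$

Write the part of $y$ outside $J$ as $t\delta(t)$. Then $|\delta_k(t)|^2=p_k$ for $k\notin J$, and $|y_j|=|y_j^*|+O(t^2)$ for $j\in J$. For $j=l,r$,

$$\operatorname{Im}(\bar y_jH_{jm}y_m)+t\operatorname{Im}\big(\bar y_j(H\delta(t))_j\big)=|y_j^*||H_{jm}|+O(t^2).$$

The number $\bar y_jH_{jm}y_m$ has modulus $|y_j^*||H_{jm}|+O(t^2)$. It follows that $y_j\to y_j^*$ as $t\to0$, and that $\operatorname{Im}(\bar y_j(H\delta(t))_j)\ge-O(t)$. For $k\notin J$ we have $\operatorname{Im}(\bar\delta_k(t)(Hy)_k)=ts_k$. Since $\bar y_j^*=i\rho_jH_{mj}$, every limit point of $\delta(t)$ satisfies (4.1) and (4.2). □

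*Proof of Theorem 4.1.* The images of $S_V$ under the real linear maps $u\mapsto(\operatorname{Re}u,\epsilon^{-1}\operatorname{Im}u)$ converge to $\Sigma_H$ in the Hausdorff metric as $\epsilon\to0$. A limit of compact star-shaped sets is star-shaped, so it suffices to show that $\Sigma_H$ has no center $(p,s)$. We show that a center would have $p=0$, which contradicts $e^Tp=1$.

*Case I: $H=H_4$.* Given $k$, take $m=k+2$, let $l,r$ be the other two indices, and set $\rho_l=\rho_r=1$. Then $(Hy^*)_k=-i\sqrt2$, so (4.1) gives $\operatorname{Re}\delta_k=0$. Conditions (4.2) read $\operatorname{Re}(e^{\pm i\pi/4}\delta_k)\ge0$. Hence $\delta_k=0$ and $p_k=0$.

*Case II: $H=H_6$.* Take $\{l,r\}=\{1,2\}$ and $m=3$. Since $H_{13},H_{23}>0$, we may use $y^*=(-ix_1,-ix_2,1,0,0,0)^T$ for any positive $x\in\mathbb R^2$. Then

$$(Hy^*)_4=-ih_2\,g^Tx,\qquad (Hy^*)_{4+k}=g_1(h_k-i\nu g_k)\quad(k=1,2),$$

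where $\nu=h^Tx/g_1$ can be any real number. By (4.1),

$$\operatorname{Re}\delta_4=0,\qquad(\operatorname{Re}\delta_{4+k})^2=\frac{p_{4+k}\,h_k^2}{h_k^2+\nu^2g_k^2}.$$

Conditions (4.2) become $h_j(g_1\operatorname{Re}\delta_5+g_2\operatorname{Re}\delta_6)\ge0$ for $j=1,2$. As $h_1h_2<0$, the expression in parentheses vanishes. Using $|g_1h_1|=|g_2h_2|$, we obtain

$$p_5(9+16\nu^2)=p_6(16+9\nu^2)\quad\text{for every real }\nu .$$

Thus $p_5=p_6=0$. The cyclic symmetry of the blocks of $H_6$ gives $p=0$. □

## 5. Stagnation Sets with Cavities

We now state the main result. It says that any compact set can be approximated by both a section and a projection of a union of cavities.

**THEOREM 5.1.** *Let $X\subset U\subset\mathbb R^d$, with $X$ compact and nonempty and $U$ open. There exist an integer $n$, a nonsingular $V\in\mathbb C^{n\times n}$, a union $\Omega$ of cavities of $S_V$, and real affine maps $\iota:\mathbb R^d\to S_n$ and $\pi:S_n\to\mathbb R^d$ such that*

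$$\pi(\iota(t))=t\ \text{ for all } t,\qquad \iota(X)\subset\Omega,\qquad \pi(\Omega)\subset U .$$

A cavity must be closed off in all $2n-2$ directions, and every auxiliary unknown adds two more directions. We deal with this in three steps. In Section 5.1 we reduce the problem to a triangular system. In Section 5.2 we build a subsystem that, given a suitable forcing term, detects a change in any of its own data. In Section 5.3 we use switches to choose among the forcing terms, and let the subsystems watch the switches as well.

### 5.1. Forced Systems

For a Hermitian positive definite $B$ of order $N$ and a forcing term $c\in\mathbb C^N$, let

$$f_c(z)=\bar z\circ(Bz+c).$$

Equations of this form also describe power flow in electrical networks, where intricate solvability regions have been computed [3]. We call a point *regular* for a map if the real Jacobian is nonsingular there. Let $T(c)$ be the range of $f_c$, and let $T^\circ(c)$ be the set of values taken at regular points.

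**LEMMA 5.2.**

(a) *The set of pairs $(c,v)$ with $v\in T(c)$ is closed, and the set with $v\in T^\circ(c)$ is open.*

(b) *If $v\in T(c)$ has no zero entry, then $v\in T^\circ(c')$ for some $c'$ arbitrarily close to $c$.*

(c) *Any given bounded set lies in $T^\circ(c)$ once $\min_j|c_j|$ is large enough.*

*Proof.* (a) The identity $e^Tf_c(z)=z^HBz+z^Hc$ bounds $z$ in terms of $c$ and $v$, which gives closedness. Openness follows from the implicit function theorem.

(b) If $f_c(z)=v$, then $z$ has no zero entry. For any $z'$ without zero entries, define $c'_j=v_j/\bar z'_j-(Bz')_j$. Then $f_{c'}(z')=v$, and the derivative of $f_{c'}$ at $z'$ is

$$h\mapsto\bar z'\circ Bh+\operatorname{diag}(v_j/\bar z_j')\,\bar h .$$

Its determinant is real analytic on the connected set $(\mathbb C\setminus\{0\})^N$ and is nonzero at large multiples of $e$. It is therefore nonzero at points arbitrarily close to $z$.

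(c) After the substitution $z_j=\bar w_j/\bar c_j$, the map $w\mapsto f_c(z)$ tends to the identity in $C^1$ on bounded sets as $\min_j|c_j|\to\infty$. □

**LEMMA 5.3.** *Let $c(x)=c_0+Cx$ for $x\in\mathbb C^K$, and let*

$$\Phi(x,z)=\big(\bar x\circ(x-e),\ f_{c(x)}(z)\big).$$

*Let $Y$ be a compact set of values taken by $\Phi$ at regular points, and let $Z$ be a compact set disjoint from the range of $\Phi$. Then there are a nonsingular $V$ of order $n=1+K+N$ and an affine bijection $L:S_n\to\mathbb C^{n-1}$ such that $L(S_V)$ contains $Y$ and is disjoint from $Z$.*

*Proof.* For small $\epsilon>0$ the matrix

$$W=\begin{pmatrix}1&-\epsilon e^T&\epsilon^2c_0^H\\-\epsilon e&I&\epsilon C^H\\ \epsilon^2c_0&\epsilon C&B\end{pmatrix}$$

is positive definite. Put $V=W^{1/2}$ and $L(u_0,u',u'')=(\epsilon^{-2}u',\epsilon^{-4}u'')$. For $y=(y_0,\epsilon x,\epsilon^2z)$,

$$L(\bar y\circ Wy)=\big(\bar x\circ(x-y_0e+\epsilon^2C^Hz),\ \ \bar z\circ(Bz+y_0c_0+Cx)\big). \tag{5.1}$$

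Take $y_0=1$ and divide (5.1) by $y^HWy=1+O(\epsilon^2)$. The resulting maps have values in $L(S_V)$ and converge to $\Phi$ in $C^1$ on bounded sets. By the inverse function theorem and compactness, $Y\subset L(S_V)$ for small $\epsilon$.

Now suppose that (5.1) lies in $Z$ along a sequence $\epsilon\to0$, with $y^HWy=1$ and $y_0\ge0$. Then $y_0$ is bounded. Summing the entries of the second block gives $\|z\|=O(1+\|x\|)$. Summing those of the first gives

$$\|x\|^2=O(1+\|x\|+\epsilon^2\|x\|\|z\|).$$

So $x$ and $z$ are bounded, and $y_0\to1$. A limit point satisfies $\Phi(x,z)\in Z$, a contradiction. □

### 5.2. A System That Measures Its Own Data

In this subsection $N$ is even, $B=I+ee^T$, and

$$u(t)=-e+te_1,\qquad -\tfrac14\le t\le\tfrac14 .$$

For $v\in\mathbb C^N$ with $\|v+e\|\le\frac12$, let $J(v)$ consist of $N/2+3$ indices in $\{2,\dots,N\}$ at which $|v_j+1|$ is smallest. Then

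$$|v_j+1|=O(N^{-1/2})\qquad(j\in J(v)). \tag{5.2}$$

We use the equations indexed by $J(v)$ to measure a weighted sum of the other entries of $v$.

**LEMMA 5.4.** *Let $0<\gamma\le1/100$. The following holds for all sufficiently large even $N$. Suppose $\|v+e\|\le\frac12$, and let $a\ge0$ be a vector that vanishes on $J(v)$ and has $\|a\|\le\gamma$. Then there is a vector $c$ with $v\in T(c)$ such that, whenever $|\zeta|\le\gamma$ and $u=u(t)\in T(c-\zeta e)$,*

$$\Big|\sum_ja_j\overline{(v_j-u_j)}-\zeta\Big|\le25\gamma^3. \tag{5.3}$$

*Proof.* Divide the indices into three groups, and assign a number $q_j$ to each index.

- Four indices of $J(v)$ are *locks*. They receive the values $(\pm4\pm3i)/5$.
- The other $N/2-1$ indices of $J(v)$ are *blockers*. They receive $4,6,\dots,N$.
- The remaining indices are *sensors*. They receive $q_j=(a_j+1/N)^{-1}$.

Put $z_j=-\bar v_j/\bar q_j$ and $c=-q-Bz$. Then $f_c(z)=v$.

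Suppose $f_{c-\zeta e}(w)=u$, and write

$$h=w-z,\qquad \omega=e^Th-\zeta,\qquad p_j=q_j+z_j .$$

The $j$th equation is $\bar w_j(w_j+\omega-p_j)=u_j$. Since $u_j<0$, it is equivalent to

$$w_j=\theta_j(p_j-\omega),\qquad 0<\theta_j<1,\qquad \theta_j(1-\theta_j)|p_j-\omega|^2=|u_j|. \tag{5.4}$$

In particular,

$$|p_j-\omega|\ge2\qquad(j\in J(v)). \tag{5.5}$$

Below, $o(1)$ refers to $N\to\infty$ with $\gamma$ fixed, uniformly in all other data. By (5.2), locks have $z_j=q_j+o(1)$ and $p_j=2q_j+o(1)$, so their four values $z_j$ sum to $o(1)$. Blockers have $p_j=q_j+1/q_j+o(1)$. For blockers and sensors,

$$4\le q_j\le N,\qquad |z_j|\le\tfrac38,\qquad z_j=\frac{|u_j|}{q_j}-\sigma_j,\quad\text{where }\ \sigma_j=\frac{\overline{v_j-u_j}}{q_j}.$$

Since $\|v-u\|\le\frac34$, the Cauchy–Schwarz inequality and (5.2) give, for large $N$,

$$\sum_{\rm sensors}q_j^{-2}\le4\gamma^2,\qquad \sum_{\rm sensors}|\sigma_j|\le\tfrac32\gamma,\qquad \sum_{\rm blockers}|\sigma_j|=O(N^{-1/2}\log N). \tag{5.6}$$

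The first three steps show that $\omega=o(1)$.

*Step 1: $|\operatorname{Im}\omega|\le1.3$ and $\operatorname{Re}\omega<3$.* By (5.4) and the definition of $\omega$,

$$\Big(1+\sum_j\theta_j\Big)\omega=\sum_j\theta_jp_j-(e^Tz+\zeta).$$

Thus $\omega$ is a convex combination of the $p_j$ and $-(e^Tz+\zeta)$. For the last point, both the real part and the modulus of the imaginary part are at most $3\gamma+o(1)$. Hence $|\operatorname{Im}\omega|\le1.3$ and $\operatorname{Re}\omega\le N+1$. If $\operatorname{Re}\omega\ge3$, then some blocker has

$$|p_j-\omega|^2\le1.25^2+1.3^2+o(1)<4,$$

contrary to (5.5).

*Step 2: $\operatorname{Re}\omega>-3$.* Suppose not. Then $\operatorname{Re}(p_j-\omega)>0$ for every $j$, so the locks contribute at least $-o(1)$ to $\operatorname{Re}e^Th$. For the other indices, $\theta_j\ge|u_j|/|p_j-\omega|^2$ and $|p_j-\omega|\ge q_j$. Therefore

$$\operatorname{Re}h_j\ge|u_j|\Big(\operatorname{Re}\frac1{p_j-\omega}-\frac1{q_j}\Big)-|\sigma_j|\ge-\frac{|u_j|}{q_j^2}(|\omega|+1)-|\sigma_j| .$$

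Over these indices, $\sum|u_j|q_j^{-2}\le\sum_{k\ge2}(2k)^{-2}+5\gamma^2<\frac16$. It follows that

$$|\operatorname{Re}\omega|\le\tfrac16\big(|\operatorname{Re}\omega|+2.3\big)+3\gamma+o(1),$$

which is impossible when $|\operatorname{Re}\omega|\ge3$.

*Step 3: $\omega=o(1)$.* Apply (5.5) to the lock whose $q_j$ lies in the same closed quadrant as $\omega$. By Steps 1 and 2,

$$0\le|\omega|^2-3.2|\operatorname{Re}\omega|-2.4|\operatorname{Im}\omega|+o(1)\le-0.2|\operatorname{Re}\omega|-1.1|\operatorname{Im}\omega|+o(1).$$

So $\omega=o(1)$. For each lock, (5.4) now gives $\theta_j=\frac12+o(1)$, and hence $h_j=o(1)$.

*Step 4: the measurement.* From here on, $j$ ranges over blockers and sensors. Let $w_j'$ be the solution of the $j$th scalar equation obtained by replacing $\theta_j$ with $\min(\theta_j,1-\theta_j)$, keeping $\omega$ fixed. Put $h_j'=w_j'-z_j$. Since $\operatorname{Re}(p_j-\omega)\ge0.9q_j$,

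$$|w_j'|\le\frac{2|u_j|}{|p_j-\omega|}\le\frac3{q_j}.$$

The scalar equation can be written as $q_j\bar h_j'=v_j-u_j+\bar w_j'(h_j'+\omega)$. Thus $|h_j'-\sigma_j|\le3q_j^{-2}(|h_j'|+|\omega|)$. As $q_j\ge4$, this implies

$$|h_j'-\sigma_j|\le4q_j^{-2}(|\sigma_j|+|\omega|).$$

Also $\sum\sigma_j=\sum a_j\overline{(v_j-u_j)}+o(1)$. Summing and using (5.6), we find

$$\Big|\sum h_j'-\sum a_j\overline{(v_j-u_j)}\Big|\le24\gamma^3+o(1). \tag{5.7}$$

By Step 3,

$$\zeta=\sum h_j'+\sum(w_j-w_j')+o(1),$$

so the second sum has modulus less than 1. But each of its nonzero terms equals $p_j-\omega-2w_j'$, which has real part at least $3.6-1.5>2$. All its terms therefore vanish, and (5.3) follows from (5.7). □

**COROLLARY 5.5.** *For $0<\eta\le\frac14$ there are $N$ and $\zeta_0>0$ with the following property. If $\|v+e\|\le\frac12$ and $|\zeta|\le\zeta_0$, then there is a vector $c$ such that $v\in T(c+\zeta e)$ and*

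$$u(t)\in T(c)\quad\Longrightarrow\quad|\zeta|<\zeta_0\ \text{ and }\ \|v-u(t)\|<\eta .$$

*Proof.* Take $\gamma=\eta/100$ and $\zeta_0=\gamma^2$, so that $25\gamma^3<\zeta_0$. We apply Lemma 5.4 and subtract $\zeta e$ from the forcing term it provides. Let $r^2=\sum_{j\ge2}|v_j+1|^2$. There are three choices of $a$.

(i) If $|\zeta|=\zeta_0$, take $a=0$. Then (5.3) fails for every $t$.

(ii) Suppose $|\zeta|<\zeta_0$ and $r\ge\eta/2$. For large $N$, the part of $v+e$ outside $J(v)\cup\{1\}$ has norm at least $r/2$. Among the positive and negative parts of its real and imaginary parts, one has norm at least $\eta/8$. Let $a$ be that part, scaled to have norm $\gamma$. The sum in (5.3) has modulus at least $\gamma\eta/8>2\gamma^2$, so (5.3) again fails for every $t$.

(iii) If $|\zeta|<\zeta_0$ and $r<\eta/2$, take $a=\gamma e_1$. Then (5.3) gives $|v_1-u_1(t)|\le2\gamma$, and so $\|v-u(t)\|<\eta$. □

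### 5.3. Switching Between Forcing Terms

The equation $\bar x\circ(x-e)=0$ has the solution set $\{0,1\}^K$. We use these solutions as switch positions. A *cell* with *base* $o\in\{0,1\}^K$ and *index set* $I$ is the set of vertices obtained from $o$ by flipping exactly one coordinate in $I$. The next lemma uses Hamming's syndrome construction [2].

**LEMMA 5.6.** *Let $m\ge2$ be a power of 2 and $K=2m+1$. Then $\{0,1\}^K$ can be partitioned into cells $\Gamma$ whose index sets $I_\Gamma$ are $\{1,\dots,m\}$ or $\{m+1,\dots,2m\}$. Moreover, indices $j(\Gamma)\notin I_\Gamma$ can be assigned so that each of $1,\dots,K$ occurs.*

*Proof.* Label $m$ coordinates by the $m$ elements of a vector space over $\mathbb F_2$. The syndrome of a word is the sum of the labels of its nonzero coordinates. Every word has exactly one single flip that makes its syndrome zero. The cells based at words of syndrome zero therefore partition $\{0,1\}^m$.

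Use this partition in the first $m$ coordinates when the last bit is 0, and in the next $m$ coordinates when it is 1. Each half of the cube contains at least $2^m\ge m+1$ cells. Assign the indices $m+1,\dots,K$ in the first half and $1,\dots,m$ in the second. □

*Proof of Theorem 5.1.* After scaling, assume that $X\subset[-\frac14,\frac14]^d$. Choose $0<\eta\le\frac14$ so that $U$ contains the $\eta$-neighborhood of $X$ in the maximum norm. Take $N$ and $\zeta_0$ from Corollary 5.5.

*The forcing terms.* Let $B$ now be the direct sum of $d$ copies of $I+ee^T$, and write $u(t)=(u(t_1),\dots,u(t_d))$ for $t\in X$. Define bounded open sets

$$D=\{\zeta:|\zeta|<\zeta_0\},\qquad \mathcal B=\Big\{v\in\mathbb C^{dN}:\ \max_i\|v^{(i)}-u(t_i)\|<\eta\ \text{ for some }t\in X\Big\},$$

where $v^{(i)}$ is the $i$th block of $v$.

Let $(\zeta,v)\in\partial(D\times\mathcal B)$. Applying Corollary 5.5 to each block gives a vector $c$ with $v\in T(c+\zeta e)$. Moreover, $T(c)$ is disjoint from $u(X)$, since otherwise $(\zeta,v)$ would lie in $D\times\mathcal B$. By Lemma 5.2(a), this disjointness survives small changes of $c$. By Lemma 5.2(b), we may therefore assume that $v\in T^\circ(c+\zeta e)$.

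Compactness and Lemma 5.2(a) now provide vectors $c^{(1)},\dots,c^{(m)}$ and a number $\delta>0$ with two properties.

1. Each $T(c^{(k)})$ is disjoint from $u(X)$.
2. For every $(\zeta,v)\in\partial(D\times\mathcal B)$ there is a $k$ such that $v\in T^\circ(c)$ whenever $\|c-c^{(k)}-\zeta e\|\le\delta$.

By repeating vectors, we may take $m\ge2$ to be a power of 2. Set $c^{(m+k)}=c^{(k)}$.

*The triangular system.* Take the partition of Lemma 5.6, and let $M$ be the number of cells. For a cell $\Gamma$ with base $o$, put $\phi_k(x)=x_k$ if $o_k=0$ and $\phi_k(x)=1-x_k$ if $o_k=1$. The affine function

$$\chi_\Gamma(x)=\sum_{k\in I_\Gamma}\phi_k(x)+2\sum_{k\notin I_\Gamma}\phi_k(x)-1$$

is an integer at every vertex, and the vertices at which it vanishes are exactly those of $\Gamma$. For a large parameter $R$, define

$$c^\Gamma(x)=\sum_{k\in I_\Gamma}\phi_k(x)\,c^{(k)}+\big(R\,\chi_\Gamma(x)+R^2\phi_{j(\Gamma)}(x)\big)e .$$

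Give each cell its own unknown $z^\Gamma\in\mathbb C^{dN}$, and let

$$\Phi\big(x,(z^\Gamma)_\Gamma\big)=\Big(\bar x\circ(x-e),\ \big(f_{c^\Gamma(x)}(z^\Gamma)\big)_\Gamma\Big).$$

This map has the form required by Lemma 5.3.

*Values that are omitted.* The compact set $Z=\{0\}\times u(X)^M$ is disjoint from the range of $\Phi$. Indeed, if the first block of $\Phi$ vanishes, then $x$ is a vertex and belongs to some cell $\Gamma$. There $c^\Gamma(x)$ equals one of the $c^{(k)}$, and property 1 applies.

*Values that are attained.* The function $\psi(\xi)=\bar\xi(\xi-1)$ is regular at 0 and at 1, and $\psi(1-\bar\xi)=\psi(\xi)$. For large $R$ it is a diffeomorphism on a neighborhood of the closure of $R^{-2}D$. Thus

$$\mathcal O=\psi(R^{-2}D)^K\times\mathcal B^M$$

is a bounded open set containing $Z$. We claim that, for large $R$, every point of $\partial\mathcal O$ is attained at a regular point of $\Phi$.

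Write such a point as $((\psi(\xi_j))_j,(v^\Gamma)_\Gamma)$, with $|\xi_j|\le\zeta_0R^{-2}$. For a vertex $s$, define $x(s)_j=\xi_j$ if $s_j=0$ and $x(s)_j=1-\bar\xi_j$ if $s_j=1$. Each $x(s)=s+O(R^{-2})$ is a regular solution of the first block of equations.

For $s\in\Gamma$, the number $\zeta_\Gamma=R^2\phi_{j(\Gamma)}(x(s))$ does not depend on $s$, because $j(\Gamma)\notin I_\Gamma$. It equals $R^2\xi_{j(\Gamma)}$ or its conjugate. At a boundary point, either some $|\xi_j|=\zeta_0R^{-2}$ or some $v^\Gamma\in\partial\mathcal B$. Since every index occurs as a $j(\Gamma)$, in both cases there is a cell with

$$(\zeta_\Gamma,v^\Gamma)\in\partial(D\times\mathcal B).$$

Choose $k\in I_\Gamma$ by property 2, and let $s\in\Gamma$ be obtained by flipping coordinate $k$ of the base. Then

$$c^\Gamma(x(s))=c^{(k)}+\zeta_\Gamma e+O(R^{-1}),$$

so $v^\Gamma\in T^\circ(c^\Gamma(x(s)))$ for large $R$.

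For any other cell $\Gamma'$, with its own functions $\phi_k$,

$$c^{\Gamma'}(x(s))=\big(R\,\chi_{\Gamma'}(s)+R^2\phi_{j(\Gamma')}(s)\big)e+O(1).$$

Here $\chi_{\Gamma'}(s)$ is a nonzero integer, and it is positive if $\phi_{j(\Gamma')}(s)=1$. Every entry of this forcing term therefore has modulus at least $R-O(1)$. By Lemma 5.2(c), $v^{\Gamma'}\in T^\circ(c^{\Gamma'}(x(s)))$. These estimates are uniform on $\partial\mathcal O$, and the Jacobian of $\Phi$ is block triangular. This proves the claim.

*The cavities.* Fix such an $R$ and apply Lemma 5.3 with $Y=\partial\mathcal O$. Identify $S_n$ with $\mathbb C^{n-1}$ through $L$. Since $\partial\mathcal O\subset S_V$, the bounded set $\Omega=\mathcal O\setminus S_V$ is both open and closed in $S_n\setminus S_V$. It is therefore a union of cavities, and it contains $Z$.

Extend $u(\cdot)$ affinely to $\mathbb R^d$, and put $\iota(t)=(0,u(t),\dots,u(t))$. Fix one cell $\Gamma$, and let the $i$th coordinate of $\pi$ be 1 plus the real part of the first entry of the $i$th block of $v^\Gamma$. Then $\pi(\iota(t))=t$, $\iota(X)\subset Z$, and $\pi(\mathcal O)\subset U$. □

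### 5.4. Consequences

We first record what Theorem 5.1 says about the topology of $S_V$.

**COROLLARY 5.7.** *For every nonempty finite simplicial complex $X$, there is a complex $V$ of some order $n$ such that a copy of $X$ is a retract of a union of cavities of $S_V$. For each $k\ge0$, the group $H_k(X;\mathbb Z)$ is then a direct summand of $H^{2n-3-k}(S_V;\mathbb Z)$. In particular, this $S_V$ is not contractible.*

*Proof.* Embed $X$ in some $\mathbb R^d$, and choose an open neighborhood $U$ with a retraction $r:U\to X$. With the maps of Theorem 5.1, $u\mapsto\iota(r(\pi(u)))$ retracts $\Omega$ onto $\iota(X)$. Since $\Omega$ is a union of components that omits the unbounded one, $H_k(X)$ is a direct summand of the reduced group $\tilde H_k(S_n\setminus S_V)$. The set $S_V$ is compact and semialgebraic, so Alexander duality identifies this group with $H^{2n-3-k}(S_V)$. □

In terms of GMRES, each cavity is a region of non-stagnating problems that is surrounded by stagnating ones.

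**COROLLARY 5.8.** *For every positive integer $r$, there are a complex $V$ and spectra $\lambda^{(1)},\dots,\lambda^{(r)}$ with the following properties, the eigenvector matrix being $V$ throughout.*

(a) *None of these spectra admits complete stagnation.*

(b) *Every continuous path of spectra joining two of them contains a spectrum that admits complete stagnation.*

(c) *The same is true of every such path from one of them to a spectrum sufficiently close to $(1,\dots,1)$.*

*Proof.* In Theorem 5.1, let $X$ consist of $r$ points on a line, and let $U$ consist of disjoint intervals around them. The points of $\iota(X)$ lie in $r$ different cavities. By Lemma 2.1, we can choose one $G(\lambda^{(i)})$ in each. The assertions follow from (2.1), the continuity of $G$, and the fact that $\|G(\lambda)\|\to\infty$ as $\lambda\to e$. □

## 6. Conclusions

The stagnation set of an extreme matrix is convex, as the experiments in [9] suggested. For general matrices, convexity cannot be replaced by star-shapedness, contractibility, or connectedness of the complement. Star-shapedness fails in the smallest possible order and arbitrarily near unitary eigenvector matrices. In large orders, the cohomology of the stagnation set can contain any finitely generated abelian group as a direct summand.

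The matrices in Theorem 5.1 are complex. Their order depends on a finite covering whose size we have not estimated, and it is very large. We do not know the least order in which a cavity occurs, or whether cavities occur for real or nearly unitary $V$.

## REFERENCES

[1] V. Faber, W. Joubert, E. Knill, and T. Manteuffel, *Minimal residual method stronger than polynomial preconditioning*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 707–729.

[2] R. W. Hamming, *Error detecting and error correcting codes*, Bell System Tech. J., 29 (1950), pp. 147–160.

[3] I. A. Hiskens and R. J. Davy, *Exploring the power flow solution space boundary*, IEEE Trans. Power Systems, 16 (2001), pp. 389–395.

[4] P.-S. Lau, C.-K. Li, and Y.-T. Poon, *The joint numerical range of commuting matrices*, Studia Math., 267 (2022).

[5] G. Meurant, *The complete stagnation of GMRES for $n\le4$*, Electron. Trans. Numer. Anal., 39 (2012), pp. 75–101.

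[6] V. Müller, *The joint numerical range of commuting tuples is not convex*, Studia Math., 252 (2020).

[7] Y. Saad and M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Stat. Comput., 7 (1986), pp. 856–869.

[8] M. Verwoerd and O. Mason, *Global phase-locking in finite populations of phase-coupled oscillators*, SIAM J. Appl. Dyn. Syst., 7 (2008), pp. 134–160.

[9] I. Zavorin, D. P. O'Leary, and H. Elman, *Stagnation of GMRES*, Technical Report UMIACS-TR-2001-74, University of Maryland, 2001. A later version appeared as *Complete stagnation of GMRES*, Linear Algebra Appl., 367 (2003), pp. 165–183. Our citations follow the report.
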